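# Sparse Cooling Schedules: The Running Time and Privacy Cost of Tuning Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of simulated annealing depends on its cooling schedule, and a natural way to choose the schedule is to learn it from typical instances. Blum, Dan, and Seddighin [5] formalized this problem for arbitrary non-increasing schedules of length $m$. Their learner searches through $2^{\tilde O(\sqrt m)}$ candidates, and they left the running time of the general problem unresolved. Their results also place the number of distinct temperatures that a near-optimal schedule needs between roughly $m^{1/3}$ and $m^{1/2}$.

We show that the exponent in both questions is $2/5$. For fixed accuracy and energy range, $\Theta(m^{2/5})$ temperatures are necessary and sufficient. A near-optimal schedule can be learned in time $2^{O(m^{2/5}\log m)}$. Under the randomized Exponential Time Hypothesis, this is optimal up to logarithmic factors in the exponent.

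We also determine the cost of keeping the training instances private. Learning a schedule with pure $\epsilon$-differential privacy takes $\Theta(m^{2/5}\log m/\epsilon)$ instances for $\epsilon\le1$.

## 1 Introduction

Many heuristics for hard problems work well only after their parameters have been fitted to the application. Gupta and Roughgarden [8] model this fitting as a learning problem, in which sample instances from an unknown distribution are used to find parameters with high expected performance. Simulated annealing [13] is a demanding case. It has a temperature parameter for every step, and one changed decision can send the search to a different part of the solution space.

Blum, Dan, and Seddighin [5] study two resources for learning these temperatures: the number of instances and the running time, which they call *simulation complexity*. They prove that a number of instances sublinear in the length of the schedule suffices. For running time, they suggest that extra assumptions are necessary and turn to a stylized model of annealing.

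We resolve the running time without such assumptions, up to logarithmic factors in the exponent. We also resolve the number of instances needed when the instances are sensitive and the learner must be differentially private. Both answers rest on one fact: every schedule can be imitated by a random staircase with about $m^{2/5}$ stairs, and fewer stairs do not suffice.

### 1.1 Our contributions

We first fix notation. An *instance* $x$ is a finite directed graph in which every vertex has an out-neighbor, together with a start vertex, a set of solution vertices, and an energy in $\{0,\dots,E\}$ for each vertex, where $E\geq1$. A *schedule* is a sequence $\tau_1\ge\dots\ge\tau_m>0$. In step $i$, simulated annealing proposes a uniformly random out-neighbor of its current vertex. It accepts with probability $e^{-\Delta/\tau_i}$ if the energy would rise by $\Delta>0$, and it always accepts otherwise.

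The utility $u(x,\tau)$ is the probability of being at a solution after $m$ steps. For a distribution $\mathcal D$ over instances, let $u(\mathcal D,\tau)=\mathbb E_{x\sim\mathcal D}\,u(x,\tau)$. A schedule is *$\alpha$-optimal* for $\mathcal D$ if its utility is within $\alpha$ of the supremum. A *learner* receives independent instances from $\mathcal D$ and must output an $\alpha$-optimal schedule with probability at least $3/4$. Since the graphs may be exponentially large, it accesses random neighbors, energies and solution labels through oracles.

Our bounds are stated in terms of
$$\Lambda=1+\lfloor\log_2E\rfloor\qquad\text{and}\qquad K=m^{2/5}\Lambda^{4/5}\alpha^{-2/5}.$$
We assume throughout that $m$ is sufficiently large and that
$$\alpha\le 1/10,\qquad \Lambda/\alpha\le m^{1/20}.\tag{1}$$
Thus $m^{0.4}\le K\le m^{0.44}$. All $o(\cdot)$ terms refer to $m\to\infty$, uniformly over schedules and over parameters satisfying (1).

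**Number of temperatures.** Every distribution has an $\alpha$-optimal schedule with $O(K)$ distinct temperatures, and some distribution requires $\Omega(K)$ (Theorem 1).

**Running time.** There is a learner with running time $2^{O(K\log m)}$ (Theorem 2). Under the randomized Exponential Time Hypothesis (ETH), time $2^{K/\operatorname{polylog}m}$ is necessary, even for a single known instance (Theorem 3).

**Private tuning.** An $\epsilon$-differentially private learner needs $\Omega(K\log m/(\alpha\epsilon))$ instances, and $O(K\log m/(\alpha\min\{\alpha,\epsilon\}))$ suffice (Theorems 4 and 5). These bounds match in $m$, $E$, $\alpha$ and $\epsilon$ whenever $\epsilon=O(\alpha)$.

For fixed $\alpha$ and $E$, and $\epsilon\le1$, the comparison with prior work is as follows.

| | Implied by [5, 15] | This paper |
|---|---|---|
| Distinct temperatures | $m^{1/3-o(1)}$ to $\tilde O(\sqrt m)$ | $\Theta(m^{2/5})$ |
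| Running time | at most $2^{\tilde O(\sqrt m)}$ | $2^{\tilde\Theta(m^{2/5})}$, under randomized ETH |
| Private sample size | $\tilde\Omega(m^{1/3})$ to $\tilde O(\sqrt m/\epsilon)$ | $\Theta(m^{2/5}\log m/\epsilon)$ |

### 1.2 The exponent $2/5$

Take $E=1$, and cut a schedule into $k$ blocks of $m/k$ steps, over each of which the acceptance probability falls by about $1/k$. Replacing a block by a single jump moves the law of the run by about $m/k^3$ in squared Hellinger distance. Summing over the blocks suggests that $k\approx\sqrt m$ is needed.

If the jump is placed at random and without bias, the first-order effect cancels. Each block then contributes $(m/k^3)^2$, and the total $m^2/k^5$ is small once $k\gg m^{2/5}$.

When $k\ll m^{2/5}$, a single run carries enough information to estimate sparse quadratic forms in the $k$ block averages. We build instances that use this to check whether the schedule encodes a large cut in a graph on $k$ vertices.

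### 1.3 Related work

The closest work is that of Blum, Dan, and Seddighin [5], whose model we use with the sign of the energy reversed. They round schedules to a fixed set of $\tilde O(\sqrt m)$ temperatures, and they show that no substantially smaller fixed set works. We avoid this obstruction by letting each schedule choose a few temperatures from a much finer grid.

**Annealing and the Metropolis algorithm.** Hajek [9] characterizes the schedules under which annealing converges to a global optimum. Wegener [17] gives natural instances on which annealing beats every constant temperature. Theorem 1 determines how many temperatures can be useful within $m$ steps.

**Private algorithm selection.** Balcan, Dick, and Vitercik [3] study parameter tuning with privacy at the level of instances, which is the notion we adopt. They analyze the exponential mechanism [15] and prove a packing lower bound. Their guarantee is linear in the number of parameters, which here is $m$. We use the same two tools, with packing arguments in the style of [4, 10]. The new ingredients are the candidate set and the hard instances.

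**Nonparametric testing.** The exponent $2/5$ is familiar from goodness-of-fit testing for functions with one derivative. The second-moment calculation in Lemma 1 and the use of quadratic statistics come from that literature [12]. In our setting the perturbations must stay monotone, and the tests must be carried out by an annealing walk.

**Subexponential algorithms and hardness.** Lipton, Markakis, and Mehta [14] search over randomly sparsified solutions to compute approximate equilibria. Our hardness proof is related to the birthday arguments of [1, 2], in which a short random view of a long witness suffices to check pairwise constraints.

## 2 Sparse schedules

For a temperature $\tau$, let $a=e^{-1/\tau}$ and call $z=\ln(a/(1-a))$ its *logit*. Both quantities increase with $\tau$.

**Definition 1.** The *grid* is the set of temperatures whose logits are multiples of $m^{-2}$ in the interval
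$$\mathcal I=[-2\ln m-1,\ 2\ln m+\ln E+1].$$
We write $\mathcal P_r$ for the set of schedules that use at most $r$ distinct temperatures, all from the grid.

The grid has at most $m^3$ points. A member of $\mathcal P_r$ is described by $r$ pairs consisting of a step and a grid point, so $|\mathcal P_r|\le m^{4r}$.

**Lemma 1.** *The following hold for every schedule $\tau$.*

1. *Rounding each logit to the nearest grid value changes every $u(x,\tau)$ by at most $1/m$.*
2. *For some $r=O(K)$ independent of $\tau$, there is a random schedule $\tau'\in\mathcal P_r$ such that $|\mathbb E\,u(x,\tau')-u(x,\tau)|\le\alpha/4$ for every instance $x$.*

*Proof sketch.* The schedule affects a run only through $m$ independent random thresholds, so it suffices to compare their joint laws. We cut the schedule into $O(K)$ short blocks of nearly constant temperature. Each block is replaced by one jump from its first temperature to its last, placed at random so that every $e^{-1/\tau_i}$ keeps its expectation. The leading term of the $\chi^2$-divergence then vanishes. The full proof is in Appendix A. ∎

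## 3 Hard instances and the number of temperatures

To prove lower bounds, we need instances that measure the schedule. The difficulty is that an instance has no clock. A rejected move leaves the walk where it was, so its speed depends on the temperature being measured. The next lemma compensates for this. Let
$$\pi(\Delta,\tau)=\frac1{1+e^{\Delta/\tau}}\in(0,\tfrac12),\qquad N=\lfloor m/6\rfloor,\qquad s=7\sqrt{m\ln m}.$$

**Lemma 2.** *Let the heights $\Delta_1\ge\dots\ge\Delta_N$ be powers of two in $[1,E]$, and let $\psi:\{0,1\}^N\to\{0,1\}$. There is an instance whose run, under any schedule, defines readings $Z_1,\dots,Z_N\in\{0,1\}$ and a random variable called the timing, with these properties.*

1. *The timing determines steps $t_1<\dots<t_N$. With probability at least $1-1/m$ it belongs to a set of punctual timings, for which $|t_\ell-5\ell|\le s$ for all $\ell$.*
2. *Given a punctual timing, the readings are independent with means $\pi(\Delta_\ell,\tau_{t_\ell})$, and the run succeeds exactly when $\psi(Z)=1$.*

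*If $\psi$ is computable in time $\operatorname{poly}(m)$, then so are the oracles of the instance.*

*Proof sketch.* A reading records whether the walk leaves a vertex by an uphill edge or a flat one. After each reading we insert a second such vertex, whose uphill exit leads to a detour. At high temperature the walk waits less but takes more detours, and the two effects cancel. The full proofs for this section are in Appendix B. ∎

We say that reading $\ell$ *belongs to* an interval of steps if the interval contains $[5\ell-s,5\ell+s]$. If an interval within $[1,5N]$ has length $L=\Omega(m^{0.51})$, then at least $L/6$ consecutive readings belong to it.

**Cells and levels.** Let $c\in(0,1)$ be a constant chosen later, and set
$$k=\Lambda\lfloor cK/\Lambda\rfloor,\qquad L=\lfloor m/(4k)\rfloor,\qquad\delta=\Lambda/(15k).$$
Divide the first $3kL$ steps into $k$ *cells*, each consisting of a left, a middle and a right *slot* of $L$ steps. Group the cells into $\Lambda$ *stages* of $k/\Lambda$ consecutive cells. Cells in stage $g$ have height $2^{\Lambda-g}$. Reading $\ell$ gets the height of the cell containing step $5\ell$, or height $1$ if there is no such cell.

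If cell $j$ is the $j'$-th cell of its stage and has height $\Delta$, let $v_j=1/3-(2j'-1)\delta$. The *level* of a step $i$ in this cell is
$$y(i)=(\pi(\Delta,\tau_i)-v_j)/\delta.$$
Levels are non-increasing within each cell.

Conversely, any choice of levels in $[-1,1]$ that is non-increasing within each cell comes from a schedule, because level $-1$ in one cell is the same temperature as level $1$ in the next. Within a stage this is immediate. Between stages it holds because $\pi(\Delta,\tau)=1/5$ exactly when $\pi(\Delta/2,\tau)=1/3$.

**A quadratic test.** Fix constants $d\ge2$ and $\eta\in(0,1]$, and let $W=\lceil4d^2/\eta\rceil+2$. Let $G$ be a graph on $[k]$ with maximum degree at most $d$, and define
$$\operatorname{val}(G)=\frac1k\max_{\xi\in\{\pm1\}^k}\sum_{\{i,j\}\in G}-\xi_i\xi_j.$$

Let $h=\lfloor L/(6d)\rfloor$. In each slot, take $dh$ consecutive readings that belong to it, and split them into $d$ *groups* by their index modulo $d$. The *score* of a group in cell $j$ is $h^{-1/2}\sum_\ell(Z_\ell-v)$. Here $v$ equals $v_j+\delta$, $v_j$ or $v_j-\delta$ in the left, middle or right slot, respectively.

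Let $A_j,A_j'$ be the scores of two left groups of cell $j$, and let $B_j,B'_j$ be the scores of two right groups. Give each edge $e$ at vertex $j$ its own middle group, with score $X_{j,e}$. Set
$$S=-\sum_{e=\{i,j\}\in G}X_{i,e}X_{j,e}-W\sum_{j=1}^k(A_jA_j'+B_jB_j').$$
With $\lambda=\delta\sqrt h$ and $|\theta|\le d$, let $x(G,\theta)$ be the instance of Lemma 2 for the predicate $S\ge\lambda^2k\theta$.

Given a schedule and a punctual timing, write $\bar X=\mathbb E[X]/\lambda$ for any score $X$, and define
$$F=\frac{\mathbb E[S]}{\lambda^2k},\qquad P=\frac1k\sum_j(\bar A_j^2+\bar B_j^2).$$
The penalty $P$ measures how far the left and right slots are from levels $1$ and $-1$. The signal-to-noise ratio of the test is
$$\rho=\lambda^2\sqrt k=(1+o(1))\frac{\alpha}{5400\,d\,c^{5/2}}.\tag2$$
Let $\Phi$ denote the standard normal distribution function.

**Lemma 3.** *There are constants $c_1,c_2>0$, depending only on $d$ and $\eta$, such that the following hold for every schedule and every punctual timing.*

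1. *$F\le\operatorname{val}(G)+\eta-P+o(1)$. If $G$ has no edges, then $F\le-P+o(1)$.*
2. *If $P\le k^{1/7}$, the conditional success probability on $x(G,\theta)$ is $\Phi(\kappa\rho(F-\theta))+o(\alpha)$ for some $\kappa\in[c_1,c_2]$. If $P>k^{1/7}$, it is $o(1)$.*

*Proof sketch.* Monotonicity traps each middle slot between its two neighbors. The middle levels therefore lie in $[-1,1]$, up to errors that are charged to $P$. On the cube, the edge sum is maximized at a vertex. The second part follows from the Berry–Esseen theorem and Chebyshev's inequality. ∎

When $G$ has no edges, the test prevents a schedule from concentrating its cooling in a few cells. A second instance can then ask where in each cell the cooling happens. This gives many distributions that require different schedules.

**Lemma 4.** *There are a constant $c_3>0$, an instance $x_0$ and a finite family of instances $\{x_\sigma\}$ with the following property. Let $\mathcal D_\sigma$ put mass $4\alpha$ on $x_\sigma$ and the rest on $x_0$. Every schedule is $1.1\alpha$-optimal for at most an $m^{-c_3K}$ fraction of the distributions $\mathcal D_\sigma$.*

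*Proof sketch.* The index $\sigma$ names one of $\lfloor m^{1/20}\rfloor$ windows in each cell, and $x_\sigma$ checks that much of the cooling occurs in the named windows. A schedule that also does well on $x_0$ must guess the named window in a constant fraction of the cells. ∎

**Theorem 1.** *Every distribution has an $\alpha$-optimal schedule with $O(K)$ distinct temperatures. For some distribution, every $\alpha$-optimal schedule has $\Omega(K)$ distinct temperatures.*

*Proof.* By Lemma 1 and averaging, for $r=O(K)$ and every $\mathcal D$,
$$\max_{\tau\in\mathcal P_r}u(\mathcal D,\tau)\ge\sup_\tau u(\mathcal D,\tau)-\alpha/4.\tag3$$
Conversely, suppose each $\mathcal D_\sigma$ has an $\alpha$-optimal schedule with at most $r$ temperatures. Rounding to the grid shows that $\mathcal P_r$ contains a $1.1\alpha$-optimal schedule for each $\mathcal D_\sigma$. Lemma 4 gives $m^{4r}m^{-c_3K}\ge1$, so $r\ge c_3K/4$. ∎

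**Remark 1.** Our lower bounds also hold for undirected graphs. Unfold an instance into the tree of its walks of length at most $m$, give each child $m^2$ copies, and forget the directions. The walk proposes a parent within $m$ steps with probability at most $1/m$. Every utility therefore changes by $o(\alpha)$, which the proofs absorb. Vertex names have $O(m\log m)$ bits, so the oracles remain efficient.

## 4 Running time

Lemma 1 reduces learning to a search over $\mathcal P_r$.

**Theorem 2.** *There is a learner that runs in time $2^{O(K\log m)}$, counting each oracle call as one step.*

*Proof.* Let $r$ be as in (3). Draw $n=O(\ln|\mathcal P_r|/\alpha^2)$ instances and run every schedule in $\mathcal P_r$ once on each. By Hoeffding's inequality and a union bound, with probability at least $7/8$ every empirical success rate is within $\alpha/8$ of its expectation. In that case (3) shows that the empirically best schedule is $\alpha/2$-optimal. The running time is $|\mathcal P_r|\operatorname{poly}(m)$. ∎

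We now show that the exponent cannot be improved. We use the following consequence of randomized ETH and the sparsification lemma [11]: no bounded-error algorithm decides satisfiability of 3-CNF formulas with $M$ clauses in time $2^{o(M)}$.

**Theorem 3.** *Assume randomized ETH. There is a constant $C$ for which the following holds. Fix rationals $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2<1/20$, and let*
$$\Lambda=\lceil m^{\beta_1}\rceil,\qquad E=2^{\Lambda-1},\qquad\alpha=1/\lceil10m^{\beta_2}\rceil.$$
*No learner runs in time $2^{O(K/\log^Cm)}$. This holds even when $\mathcal D$ is a single instance whose oracles are given as circuits of size $\operatorname{poly}(m)$.*

Taking $\beta_1=\beta_2=0$ gives the exponent $2/5$ with two energy values and accuracy $1/10$.

*Proof sketch.* Under ETH, approximating the maximum cut of a bounded-degree graph $G$ on $k$ vertices takes time $2^{k/\operatorname{polylog}k}$. A large cut, written into the middle slots, gives a schedule with utility about $1/2+2\alpha$ or more on $x(G,\theta)$. If all cuts are small, Lemma 3 bounds the utility of every schedule by about $1/2-2\alpha$. Simulating the learner's output distinguishes the two cases. The full proof is in Appendix C. ∎

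## 5 Differentially private tuning

A learner is *$\epsilon$-differentially private* [7] if replacing one of its input instances changes the probability of any set of outputs by a factor of at most $e^\epsilon$.

Suppose each member of a finite set $\mathcal P$ has a count that changes by at most $1$ under such a replacement. The exponential mechanism [15] selects a member with probability proportional to $\exp(\epsilon\cdot\text{count}/2)$. It is $\epsilon$-differentially private, and with probability at least $7/8$ the selected count is within $(2/\epsilon)\ln(8|\mathcal P|)$ of the largest.

**Theorem 4.** *There is an $\epsilon$-differentially private learner that uses*
$$n=O\left(\frac{K\log m}{\alpha\min\{\alpha,\epsilon\}}\right)$$
*instances.*

*Proof.* Compute the success counts as in Theorem 2 and apply the exponential mechanism to $\mathcal P_r$. Fix the random bits of each run. Replacing an instance then changes each count by at most $1$, so the learner is private.

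With probability at least $3/4$, all empirical rates are within $\alpha/8$ of their expectations and the selected rate is within $\alpha/4$ of the best. Together with (3), this bounds the loss by $3\alpha/4$. ∎

The matching lower bound needs no computational assumption.

**Theorem 5.** *For every $\epsilon>0$, every $\epsilon$-differentially private learner uses $n=\Omega(K\log m/(\alpha\epsilon))$ instances.*

*Proof.* Fix an index $\sigma$ from Lemma 4. By Markov's inequality, a sample from $\mathcal D_\sigma$ has more than $16\alpha n$ copies of $x_\sigma$ with probability at most $1/4$. Hence on some sample with at most $16\alpha n$ copies, the learner's output is $\alpha$-optimal for $\mathcal D_\sigma$ with probability at least $1/2$.

Replace these copies by $x_0$ one at a time. By privacy, on input $(x_0,\dots,x_0)$ the output is $\alpha$-optimal for $\mathcal D_\sigma$ with probability at least $e^{-16\alpha\epsilon n}/2$. This input does not depend on $\sigma$. Averaging over $\sigma$ and applying Lemma 4 gives
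$$e^{-16\alpha\epsilon n}/2\le m^{-c_3K},$$
which is the claimed bound. ∎

## 6 Conclusion

We have shown that one quantity, $K=m^{2/5}\Lambda^{4/5}\alpha^{-2/5}$, governs the number of temperatures a good schedule needs, the time to find one, and the number of instances needed to find one privately. Two questions remain. The instances of Theorem 3 have exponentially many vertices, and explicitly listed graphs may be easier. Theorem 5 relies on pure privacy, and we do not know the exponent for approximate differential privacy.

## References

[1] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor. The power of unentanglement. *Theory of Computing*, 2009.

[2] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.

[3] M.-F. Balcan, T. Dick, and E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. *FOCS*, 2018.

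[4] A. Beimel, H. Brenner, S. P. Kasiviswanathan, and K. Nissim. Bounds on the sample complexity for private learning and private data release. *Machine Learning*, 2014.

[5] A. Blum, C. Dan, and S. Seddighin. Learning complexity of simulated annealing. *AISTATS*, 2021. arXiv:2003.02981.

[6] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[8] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 2017.

[9] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 1988.

[10] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

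[12] Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi. Optimization by simulated annealing. *Science*, 1983.

[14] R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[16] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

[17] I. Wegener. Simulated annealing beats Metropolis in combinatorial optimization. *ICALP*, 2005.

## Appendix A. Proofs for sparse schedules (Section 2)

For $a\in(0,1)$, define a distribution on $\{0,\dots,E\}$ by $p_a(y)=a^y(1-a)$ for $y<E$ and $p_a(E)=a^E$. Let $a_i=e^{-1/\tau_i}$.

Annealing can be implemented by drawing independent thresholds $Y_i\sim p_{a_i}$ and accepting a rise of $\Delta$ in step $i$ exactly when $\Delta\le Y_i$. Therefore $u(x,\tau)=\mathbb E_{Y\sim Q_\tau}f_x(Y)$, where $Q_\tau=\bigotimes_ip_{a_i}$ and $f_x$ takes values in $[0,1]$ and does not depend on $\tau$. It suffices to bound total variation distances between laws of $Y$. We use the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

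We begin with a single step. Define
$$R(a;a',a'')=\sum_y\frac{p_{a'}(y)p_{a''}(y)}{p_a(y)}-1,\qquad\omega(z)=\min\{1,\ e^{z/2},\ \sqrt E\,e^{-z/2}\}.$$

**Lemma 5.** *Let $z$ be the logit of $a$, and suppose the logits of $a'$ and $a''$ are within $w\le1/4$ of $z$. There is a number $J(a)$, depending only on $a$ and $E$, such that $R=R(a;a',a'')$ satisfies*
$$|R|\le4(w\,\omega(z))^2\qquad\text{and}\qquad|R-J(a)(a'-a)(a''-a)|\le20(w\,\omega(z))^3.$$

*Proof.* Let $\beta=a(1-a)$, $b=a'a''/a$ and $g(\xi)=\sum_{y=0}^{E-1}\xi^y$. Direct expansion gives
$$b+\frac{(1-a')(1-a'')}{1-a}=1+\frac{(a'-a)(a''-a)}\beta.\tag4$$
Using (4) and $b^E=1-(1-b)g(b)$, we obtain
$$R=\frac{(1-a')(1-a'')}{1-a}g(b)+b^E-1=\frac{(a'-a)(a''-a)}\beta g(b).$$

As functions of the logit, $\ln a$, $\ln(1-a)$ and $\ln\beta$ are $1$-Lipschitz, and $da/dz=\beta$. So $|a'-a|$ and $|a''-a|$ are at most $e^{1/4}w\beta$. By (4),
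$$1-b\ge(1-a)(e^{-1/2}-e^{1/2}/16)\ge(1-a)/2.$$
Thus between $a$ and $b$ we have $g\le H:=\min\{E,2/(1-a)\}$. Moreover,
$$\beta H\le2\min\{E(1-a),a\}\le2\omega(z)^2.$$
Hence $|R|\le e^{1/2}w^2\beta H\le4w^2\omega(z)^2$.

For the second bound, take $J(a)=g(a)/\beta$. Comparing coefficients shows that $g'\le g^2$ on $[0,1]$. Also,
$$|b-a|\le(a''/a)|a'-a|+|a''-a|\le3w\beta.$$
The error is therefore at most $e^{1/2}w^2\beta\cdot3w\beta H^2\le20w^3\omega(z)^4$, and $\omega\le1$. ∎

*Proof of Lemma 1.* For part 1, note that rounding preserves monotonicity. We bound the total variation distance in each step.

- If a logit lies in $\mathcal I$, it moves by at most $m^{-2}$. Since $\chi^2(p_{a'}\|p_a)=R(a;a',a')$, Lemma 5 bounds the distance by $m^{-2}$.
- If it lies below $\mathcal I$, the laws before and after rounding both put mass at least $1-m^{-2}$ on $0$.
- If it lies above $\mathcal I$, both put mass at least $1-m^{-2}$ on $E$.

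Summing over the $m$ steps proves part 1.

For part 2, first round $\tau$ to the grid. In this proof let $k=\lceil C_0K\rceil$ and $\delta=\Lambda/k$, where $C_0$ is a large constant.

*Blocks.* Since $\int_{\mathbb R}\omega=4+\ln E$, we can partition $\mathcal I$ into $O(k)$ intervals, each of width at most $1/4$ and with $\int\omega\le\delta$. The function $\ln\omega$ is $\frac12$-Lipschitz, so an interval of width $w$ satisfies $w\,\omega(z)\le2\delta$ at each of its points.

Cut the schedule whenever its logit enters a new interval, and also after every $\lceil m/k\rceil$ steps. By monotonicity this gives $O(k)$ blocks, each of at most $2m/k$ steps.

*Rounding.* In a block, let $a^+$ and $a^-$ be the largest and smallest values of $a_i$. Draw $U$ uniformly from $[a^-,a^+]$, independently across blocks. Set $a_i'=a^+$ if $a_i\ge U$ and $a'_i=a^-$ otherwise. The resulting schedule $\tau'$ is non-increasing, uses $O(k)$ grid temperatures, and satisfies $\mathbb E\,a_i'=a_i$.

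*Divergence.* Let $a''$ be an independent copy of $a'$, and let $R_i=R(a_i;a_i',a_i'')$. We have $\mathbb E[(a_i'-a_i)(a_i''-a_i)]=0$, so Lemma 5 gives
$$|R_i|\le16\delta^2,\qquad|\mathbb E R_i|\le160\delta^3.$$
For a block $I$, let $\chi_I^2$ be the $\chi^2$-divergence of $\mathbb E\bigotimes_{i\in I}p_{a_i'}$ from $\bigotimes_{i\in I}p_{a_i}$. We have $1+R_i\ge0$ and
$$\Big|\sum_{i\in I}R_i\Big|\le32m\delta^2/k=O(\alpha/\sqrt k)\le1.$$
Expanding the square in the definition of $\chi_I^2$ and using $e^t\le1+t+t^2$ for $|t|\le1$,
$$1+\chi_I^2=\mathbb E\prod_{i\in I}(1+R_i)\le\mathbb E\exp\Big(\sum_{i\in I}R_i\Big)\le1+160|I|\delta^3+(32m\delta^2/k)^2.$$
The blocks are independent, so
$$\ln\big(1+\chi^2(\mathbb E\,Q_{\tau'}\|Q_\tau)\big)=O\left(\frac{m\Lambda^3}{k^3}+\frac{m^2\Lambda^4}{k^5}\right).$$
The second term is at most $\alpha^2/C_0^5$. The first is at most $\alpha^2m^{-1/5}\Lambda^{3/5}\alpha^{-4/5}$, which is $o(\alpha^2)$ by (1). For large $C_0$, the total variation distance is therefore at most $\alpha/8$. Adding the error $1/m$ from part 1 completes the proof. ∎

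## Appendix B. Proofs for the hard instances (Section 3)

### B.1 Reading the schedule

*Proof of Lemma 2.* A *probe* of height $\Delta$ is a vertex of energy $0$ with two out-neighbors: a *flat* one of energy $0$ and a *raised* one of energy $\Delta$. Its *outcome* is $1$ if the walk leaves through the raised neighbor, and $0$ otherwise. In step $i$, the flat and raised exits have probabilities $1/2$ and $e^{-\Delta/\tau_i}/2$. So, given that the walk leaves in step $i$, the outcome has mean $\pi(\Delta,\tau_i)$.

*Construction.* The walk passes through $N$ rounds. Round $\ell$ has two probes of height $\Delta_\ell$.

- The first has outcome $Z_\ell$ and is left in step $t_\ell$. Each of its neighbors has a single edge, which leads to the second probe.
- The second has outcome $Z_\ell'$. Its flat neighbor is the start of the next round. Its raised neighbor leads there by a path of four edges.

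All vertices other than the raised ones have energy $0$. Each vertex is labeled with the readings $Z_1,Z_2,\dots$ made so far, with a separate copy for each label. After round $N$ the walk enters an absorbing vertex, which is a solution exactly when $\psi(Z)=1$. The claim about the oracles is immediate.

For the analysis, continue the run after step $m$ at temperature $\tau_m$. The *timing* consists of the exit steps of all probes and the outcomes $Z'_\ell$. It determines the step $T_\ell$ at which round $\ell$ ends. Call it *punctual* if $T_N\le m$ and $|t_\ell-5\ell|\le s$ for all $\ell$.

*Independence.* The value of $Z_\ell$ affects only the labels on the rest of the walk. The joint probability of a timing and a vector $Z$ is therefore a function of the timing multiplied by $\prod_\ell\pi_\ell^{Z_\ell}(1-\pi_\ell)^{1-Z_\ell}$, where $\pi_\ell=\pi(\Delta_\ell,\tau_{t_\ell})$. This proves part 2.

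*Punctuality.* The proposals made at probes are independent fair coins, which we extend to an infinite sequence. Let $s_0=2\sqrt{m\ln m}$. By the maximal Azuma inequality, with probability at least $1-2m^{-2}$, the numbers of raised and flat proposals differ by at most $s_0$ in every prefix of the first $m$ coins. In that case these coins contain more than $2N$ flat proposals, so the run uses no further coins.

Flat proposals are always accepted, so the first $\ell$ rounds contain exactly $2\ell-\sum_{i\le\ell}(Z_i+Z_i')$ of them. The number of steps spent at probes is twice this number, up to an error of $s_0$. The number of other steps is $\ell+4\sum_{i\le\ell}Z_i'$. Thus
$$\Big|T_\ell-5\ell-2\sum_{i\le\ell}(Z_i'-Z_i)\Big|\le s_0.$$

Let $\pi_i'$ be the mean of $Z_i'$ given its exit step and the past. The sum $\sum_{i\le\ell}[(Z_i'-\pi'_i)-(Z_i-\pi_i)]$ is formed from at most $m$ martingale increments, each bounded by $1$. With probability at least $1-2m^{-2}$ it stays within $s_0$ of zero.

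Over the rounds of any one height, the sequence $\pi_i,\pi_i',\pi_{i+1},\dots$ is non-increasing and lies in $[0,1/2]$. There are at most $\Lambda$ heights, so $\sum_i|\pi_i'-\pi_i|\le\Lambda/2$.

Hence, with probability at least $1-4m^{-2}$, we have $|T_\ell-5\ell|\le3s_0+\Lambda$ for all $\ell$. Since $T_{\ell-1}<t_\ell\le T_\ell$, the timing is then punctual. ∎

### B.2 The quadratic test

We use the Berry–Esseen theorem in the following form. If $S$ is a sum of independent variables $S_e$, then the distribution function of $(S-\mathbb ES)/\sqrt{\operatorname{Var}S}$ differs from $\Phi$ everywhere by at most an absolute constant times $\sum_e\mathbb E|S_e-\mathbb ES_e|^3/(\operatorname{Var}S)^{3/2}$.

*Proof of Lemma 3.* Fix a schedule and a punctual timing. Every reading that belongs to a slot is made during that slot. The mean levels of the groups defining $A_j$ and $B_j$ are $1+\bar A_j$ and $-1+\bar B_j$. By monotonicity, every step $i$ in the middle slot of cell $j$ satisfies
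$$-1+\bar B_j\le y(i)\le1+\bar A_j.\tag5$$

Within a slot, the means of the readings are non-increasing and lie in $[0,1/2]$. Since the groups are interleaved, the sums of these means over two groups differ by at most $1/2$. The mean levels of two groups in one slot therefore differ by at most
$$\nu=1/(2h\delta)=O(k^2/m)=o(1).$$

*Part 1.* We have $\bar A_j\bar A_j'\ge\bar A_j^2-\nu|\bar A_j|\ge(\bar A_j^2-\nu^2)/2$, and likewise for the right slots. The scores are independent, so the second term of $S$ contributes at most $-WP/2+W\nu^2$ to $F$. Since $W\ge2$, this proves the claim when $G$ has no edges.

In general, let $e_j=\max\{|\bar A_j|,|\bar B_j|\}+\nu$, so that $\sum_je_j^2\le2k(P+\nu^2)$. By (5), there is a $\xi_j\in[-1,1]$ within $e_j$ of the mean level of every middle group of cell $j$. For an edge $e=\{i,j\}$,
$$|\bar X_{i,e}\bar X_{j,e}-\xi_i\xi_j|\le e_i+e_j+(e_i^2+e_j^2)/2.$$
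Using $e_j\le\eta/d+de_j^2/(4\eta)$, the sum of these errors over all edges is at most
$$d\sum_j(e_j+e_j^2/2)\le\eta k+\frac{d^2}\eta\sum_je_j^2.$$
The function $-\sum_{\{i,j\}\in G}\xi_i\xi_j$ is multilinear, so it is at most $k\operatorname{val}(G)$ on $[-1,1]^k$. Therefore
$$F\le\operatorname{val}(G)+\eta+(2d^2/\eta-W/2)P+o(1),$$
and the coefficient of $P$ is at most $-1$.

*Part 2.* The statistic $S$ is a sum of $\Theta(k)$ independent products, with weights of absolute value $1$ or $W$. Let $V$ be the sum of the squared means of all the scores in $S$. By (5),
$$V=O(\lambda^2k(1+P))=O(\rho\sqrt k(1+P)).$$

Consider a product of scores $X,X'$ with means $\mu,\mu'$ and centered parts $\tilde X,\tilde X'$. Then
$$XX'-\mu\mu'=\tilde X\tilde X'+\mu\tilde X'+\mu'\tilde X,$$
and the three terms are uncorrelated. By Hoeffding's inequality, the centered parts have bounded second and third absolute moments. So the variance of the product is at least $\operatorname{Var}X\operatorname{Var}X'$ and at most $O(1+\mu^2+\mu'^2)$. Its third absolute central moment is $O(1+|\mu|^3+|\mu'|^3)$. In particular, $\operatorname{Var}S=O(k+V)$.

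Suppose $P\le k^{1/7}$. Since $\rho=O(1)$, we have $V\le k^{2/3}=o(h)$ for large $m$. In every group, the average of the means of the readings is at least $1/5-\sqrt{V/h}\ge1/10$. Each mean is at most $1/2$, so every score has variance at least $1/20$.

Hence $\operatorname{Var}S=\Theta(k)$, with constants depending only on $d$ and $\eta$. The third moments sum to $O(k+V^{3/2})=O(k)$. Since $\mathbb ES-\lambda^2k\theta=\rho\sqrt k(F-\theta)$, the Berry–Esseen theorem gives the claim with $\kappa=\sqrt{k/\operatorname{Var}S}$ and error $O(k^{-1/2})=o(\alpha)$.

Suppose instead that $P>k^{1/7}$. Part 1 gives $F-\theta\le-P/2$. By Chebyshev's inequality, the success probability is
$$O\left(\frac{k+\rho\sqrt kP}{\rho^2kP^2}\right).$$
This is $o(1)$, because $\rho P=\Omega(m^{-1/20}m^{2/35})\to\infty$. ∎

Below we also use the fact that $\Phi(t)\ge1/2+t/3$ for $t\in[0,1]$. It gives
$$\Phi(6\alpha)\ge1/2+2\alpha,\qquad\Phi(-6\alpha)\le1/2-2\alpha.\tag6$$

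### B.3 Many distributions with different optima

*Proof of Lemma 4.* Take $d=2$ and $\eta=1$. By (2), we can choose $c$ so that $c_1\rho\ge6\alpha$. Let $x_0=x(G,0)$, where $G$ has no edges.

*The instances $x_\sigma$.* Let $q=\lfloor m^{1/20}\rfloor$. In each middle slot, mark $q$ disjoint *windows*, each made of two consecutive halves of $\lfloor L/(2q)\rfloor=\Omega(m^{0.51})$ steps. For each half, fix $h'=\Theta(m/(kq))$ readings that belong to it.

For $\sigma\in[q]^k$, let $U_j$ be the sum of these readings in the first half of window $\sigma_j$ of cell $j$, minus their sum in the second half. Let $x_\sigma$ be the instance of Lemma 2 for the predicate
$$S_\sigma:=\frac1{kh'\delta}\sum_jU_j\ge\frac32.$$
Given a punctual timing,
$$\operatorname{Var}S_\sigma\le\frac1{2kh'\delta^2}=O(qk^2/m)=o(1).$$

*A good schedule.* Consider the schedule that, in each cell $j$, has level $1$ up to the midpoint of window $\sigma_j$ and level $-1$ afterwards. Under any punctual timing it has $P=F=0$ and $\mathbb ES_\sigma=2$. Its utility is thus $1/2+o(\alpha)$ on $x_0$ and $1-o(1)$ on $x_\sigma$. So every $1.1\alpha$-optimal schedule $\tau$ for $\mathcal D_\sigma$ satisfies
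$$(1-4\alpha)\big(u(x_0,\tau)-\tfrac12\big)+4\alpha\,u(x_\sigma,\tau)\ge2.9\alpha-o(\alpha).$$
Lemma 3 gives $u(x_0,\tau)\le1/2+o(\alpha)$ for every $\tau$. Also $u(x_\sigma,\tau)\le1$ and $1-4\alpha\ge0.6$. It follows that
$$u(x_\sigma,\tau)\ge1/2\qquad\text{and}\qquad u(x_0,\tau)\ge1/2-1.9\alpha.\tag7$$

*Consequences for the levels.* Let $\Gamma_j\ge0$ be the drop in level from the first to the last step of the middle slot of cell $j$. Let $\Gamma_{j,w}\ge0$ be the corresponding drop across window $w$. These numbers depend only on $\tau$, and $\sum_w\Gamma_{j,w}\le\Gamma_j$. We claim that (7) implies
$$\sum_j\Gamma_j^2\le16k\qquad\text{and}\qquad\sum_j\Gamma_{j,\sigma_j}\ge k.\tag8$$

By (5), $\Gamma_j\le2+|\bar A_j|+|\bar B_j|$, so $\sum_j\Gamma_j^2\le(12+3P)k$. If the first inequality in (8) fails, then every punctual timing has $P\ge4/3$, and hence $F\le-1$. Lemma 3 and (6) then give $u(x_0,\tau)\le1/2-2\alpha+o(\alpha)$, contradicting (7).

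If the second inequality fails, then every punctual timing has $\mathbb ES_\sigma\le\frac1k\sum_j\Gamma_{j,\sigma_j}<1$. Chebyshev's inequality gives $u(x_\sigma,\tau)=o(1)$, again contradicting (7).

*Counting.* Fix $\tau$ and draw $\sigma$ uniformly. Call cell $j$ a *hit* if $\Gamma_{j,\sigma_j}>\Gamma_j/8$. Hits are independent, and each has probability at most $8/q$.

Suppose (8) holds. Then $\sum_j\Gamma_j\le4k$, so the cells that are not hits contribute at most $k/2$ to $\sum_j\Gamma_{j,\sigma_j}$. If there are $H$ hits, they contribute at most $\sqrt{16kH}$ by Cauchy–Schwarz. Hence $H\ge k/64$. The probability of this event is at most
$$2^k(8/q)^{k/64}\le m^{-c_3K}$$
for a constant $c_3>0$ and all large $m$. ∎

## Appendix C. Proof for running time (Section 4)

We use the following standard consequence of Dinur's quasi-linear PCP theorem [6] and the linear-size reductions of Papadimitriou and Yannakakis [16].

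**Lemma 6** ([6, 16]). *There are constants $d\ge2$, $\gamma\in(0,1)$ and $C'$, and a polynomial-time reduction, with the following property. The reduction maps a 3-CNF formula with $M$ clauses to an integer $t$ and a graph $G$ with $k_0=O(M\log^{C'}M)$ vertices and maximum degree at most $d$. If the formula is satisfiable, $G$ has a cut of size at least $t$. Otherwise every cut has size at most $t-\gamma k_0$.*

*Proof of Theorem 3.* Let $C=C'+1$ and suppose a learner runs in time $2^{O(K/\log^Cm)}$. Apply Lemma 6 to a formula with $M$ clauses, and let $|G|$ be the number of edges. We may assume that $\gamma$ is rational, that $0\le t\le|G|$, and, by taking disjoint copies, that $k_0\ge M$.

*Parameters.* Let $\eta=\gamma/4$. Using (2), fix a rational $c$ such that $c_1\rho\gamma/5\ge6\alpha$ for all large $m$. Choose the least $m$ for which $k\ge k_0$. The ratio of the values of $k$ at consecutive $m$ tends to $1$, so $k\le2k_0$ for large $M$. Also $m=M^{\Theta(1)}$ and $K=\Theta(k_0)$.

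Pad $G$ with isolated vertices until it has $k$ of them, and set
$$\theta=(2t-|G|)/k-\gamma/2.$$
Then $|\theta|\le d$. Since $k\operatorname{val}(G)$ equals twice the maximum cut minus $|G|$, we have $\operatorname{val}(G)\ge\theta+\gamma/2$ for satisfiable formulas and $\operatorname{val}(G)\le\theta-\gamma/2$ otherwise.

Let $x=x(G,\theta)$. Its predicate compares two rationals of polynomial bit length, so circuits for its oracles can be built in time $\operatorname{poly}(m)$.

*Satisfiable formulas.* Let $\xi\in\{\pm1\}^k$ attain $\operatorname{val}(G)$. Use levels $1,\xi_j,-1$ on the three slots of cell $j$. Every punctual timing has $P=0$ and $F=\operatorname{val}(G)$. By Lemma 3 and (6), this schedule has utility at least $1/2+2\alpha-o(\alpha)$. An $\alpha$-optimal schedule therefore has utility at least $1/2+\alpha-o(\alpha)$.

*Unsatisfiable formulas.* By Lemma 3, every schedule and every punctual timing satisfy
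$$F-\theta\le-\gamma/4+o(1)\le-\gamma/5.$$
In both cases of the second part of that lemma, the conditional success probability is at most $1/2-2\alpha+o(\alpha)$. Timings that are not punctual have total probability at most $1/m$, so the same bound holds for the utility of every schedule.

*The decision procedure.* Run the learner on $x$. Simulate annealing $O(1/\alpha^2)$ times with the schedule it returns, and declare the formula satisfiable if more than half of the runs succeed. By Hoeffding's inequality, the answer is correct with probability at least $2/3$. The total time is
$$2^{O(K/\log^Cm)}\operatorname{poly}(m)=2^{O(M/\log M)},$$
which contradicts randomized ETH. ∎
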